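\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Optimal Accuracy of Time-Varying Distributed Optimization for Stochastic Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents disturbed by Brownian noise cannot follow the minimizer of a time-varying sum of private costs exactly, and existing results show only that the mean-square tracking error is ultimately bounded. This paper determines how small that bound can be. Let $\bs$ be the noise level and $P$ the available control power, and let the optimal trajectory and the local gradients along it have $s\ge1$ bounded derivatives. We prove that the minimax error over all causal distributed protocols is
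\[
\frac{\bs^4}{4P}+\Theta\big(P^{-\frac{4s}{2s+1}}\big),\qquad P\to\infty .
\]
In the centralized case the second term has order $P^{-2}$, so the formula also gives the exact order of the loss caused by decentralization. The upper bound is attained by a protocol that measures only relative states and sends no messages. It works on strongly connected digraphs with known balancing weights and allows nonconvex costs. The lower bound holds for nonlinear, randomized protocols with memory, even if they see all states and share a digital channel of fixed rate. Finally, an example shows that the protocol of Li and Huang (2025) has an error of order at least $P^{-2/3}$ for every choice of its gains.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} many multi-agent systems (MASs), such as robot teams and sensor networks, the agents have to minimize a sum of costs while each of them knows one summand and observes a few neighbors. When the costs change with time and the agents are subject to noise, some error remains forever, and its size is the natural measure of a protocol.

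For time-invariant costs the theory is well developed. Subgradient methods were analyzed in \cite{nedic}. Proportional--integral dynamics were introduced in \cite{wang}, and the version in \cite{kia} converges exponentially on balanced digraphs while exchanging only the decision variables. Robustness of dynamics of this type to persistent noise was established in \cite{mateos}.

Time-varying optimization problems (TV-OPs) have been treated by nonsmooth feedback \cite{rahili}, by prediction and correction \cite{simonetto}, and by internal models \cite{bastianello,bianchin,weerelt}. In these works the dynamics are deterministic.

Li and Huang \cite{li25} formulated distributed TV-OPs for stochastic MASs (SMASs). Their main theorem asserts that the tracking error is globally exponentially ultimately bounded in mean square (MS-GEUB). It assumes a detail-balanced graph, strongly convex local costs with boundedly different gradients, and a quadratic total cost. The same authors later obtained bounded tracking from function values on undirected graphs \cite{li26}. Brownian gradient noise with static costs is studied in \cite{sun}; there the step size multiplies the noise, which can therefore be made to vanish.

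These results leave open how accurate a protocol can be. An ultimate bound can usually be lowered by raising the gains, so protocols should be compared at equal control power. For one agent this is linear-quadratic tracking; see \cite{bank,nutz} for general targets. For a network it is a decentralized stochastic control problem in which the agents can signal through their own motion. In such problems nonlinear strategies may beat all linear ones \cite{wits}, and signaling through the plant is still being studied \cite{grover,park,chen}. To our knowledge, no matching upper and lower bounds were known for distributed TV-OPs of SMASs.

This paper makes four contributions. First, we give a protocol whose mean-square error has the sharp leading term, with remainder constants independent of the dimension (Theorem \ref{th-track}). It needs no convexity, no Hessians and no bound on the differences between local gradients. The costs allowed in \cite{li25} are covered as well (Corollary \ref{cor}). Second, we prove a lower bound for all causal protocols (Theorem \ref{th-low}). Third, we show that the two bounds agree in the constant of the first term and in the order of the second (Theorem \ref{th-main}, the main result). Fourth, we show that no choice of gains lets the protocol of \cite{li25} reach even the first-order rate $1/P$ (Example \ref{ex1}).

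Section II collects the tools. Section III computes the centralized benchmark, and Section IV treats the distributed problem. Examples are given in Section V and conclusions in Section VI.

\section{Preliminaries}
\subsection{Graph theory and Notations}
The agents are indexed by $\mathfrak N=\{1,\dots,N\}$, and $a_{ij}>0$ means that agent $i$ observes agent $j$. The Laplacian acts on $X=(X_1,\dots,X_N)$ by $(\cL X)_i=\sum_ja_{ij}(X_i-X_j)$. The weights are \emph{balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case $\sum_i(\cL X)_i=0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For stacked vectors,
\[
\langle X,Y\rangle=\frac1N\sum_iX_i^TY_i,\qquad \|X\|^2=\langle X,X\rangle,\qquad \|X\|_\E^2=\E\|X\|^2,\qquad X_i^\perp=X_i-\frac1N\sum_jX_j .
\]
A vector of $\R^n$ is identified with the stack of its $N$ copies. Convolution is $(h*y)(t)=\int_0^th(t')y(t-t')\,dt'$. Entropy $\mathsf H$, mutual information $\mathsf I$ and relative entropy $\mathsf{KL}$ are measured in nats.

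\subsection{Basic knowledge}
\begin{definition}
For an integer $s\ge1$, $\cH^s(V)$ is the set of vector-valued $C^{s-1}$ functions $y$ on $[0,\infty)$ such that $y$ and $y^{(s-1)}$ are $V$-Lipschitz.
\end{definition}

The next lemma uses Richardson extrapolation to build a causal kernel of order $s$ with $L^1$ norm close to one. Kernels with vanishing moments are standard in statistics \cite{tsybakov}.

\begin{lemma}\label{l-filter}
Let $s\ge1$ and $\rho\in(0,1)$. There are $\tau_1,\dots,\tau_s\in(0,1]$ and $c_1,\dots,c_s\in\R$ such that $\bar c=\sum_l|c_l|$ satisfies $\rho\bar c<1$ and the following holds. For $\omega>0$ put $h_l(t)=(\omega/\tau_l)e^{-\omega t/\tau_l}$ and $g=\sum_lc_lh_l$. If $y\in\cH^s(V)$ and $Y_0=\sum_{j=0}^{s-1}\omega^{-j}|y^{(j)}(0)|$, then
\[
|(g*y-y)(t)|\le\bar c\,\big(V\omega^{-s}+Y_0e^{-\omega t}\big),\qquad
|(g*y)'(t)|\le\bar c\,\Big(V+\frac{\omega Y_0e^{-\omega t}}{\min_l\tau_l}\Big).
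\]
\end{lemma}
\begin{proof}
For $s=1$ take $\tau_1=c_1=1$. Otherwise take $\tau_l=l/s$ for $l\ge2$, $\tau_1\in(0,1/s)$ and $c_l=\prod_{j\ne l}\tau_j/(\tau_j-\tau_l)$. These are the Lagrange weights for evaluation at $0$, so $\sum_lc_l=1$ and $\sum_lc_l\tau_l^j=0$ for $1\le j<s$. As $\tau_1\to0$ we have $c_1\to1$ and $c_l\to0$ for $l\ge2$. Fix $\tau_1$ so that $\rho\bar c<1$.

Extend $y$ to $t<0$ by its Taylor polynomial of degree $s-1$ at $0$. Then $y^{(s-1)}$ remains $V$-Lipschitz. Since $\int_0^\infty h_l(t)t^jdt=j!(\tau_l/\omega)^j$, Taylor expansion at $t$ gives
\[
\Big|\int_0^\infty g(t')y(t-t')\,dt'-y(t)\Big|\le\int_0^\infty|g(t')|\frac{V(t')^s}{s!}\,dt'\le\bar cV\omega^{-s}.
\]
The part of the first integral over $t'>t$ is $\sum_lc_le^{-\omega t/\tau_l}\int_0^\infty h_l(t')y(-t')\,dt'$, which has norm at most $\bar cY_0e^{-\omega t}$. This proves the first bound. The second follows from $(g*y)'=g\,y(0)+g*\dot y$.
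\end{proof}

\begin{lemma}\cite{cover}\label{l-info}
\begin{enumerate}
\item (Fano) If the coordinates of a random $A\in\{\pm1\}^J$ can be guessed from $O$ with average error probability at most $p\le\frac12$, then $\mathsf H(A|O)\le J\,[-p\ln p-(1-p)\ln(1-p)]$. For $p=\frac1{20}$ this is less than $J/5$.
\item If $A$ and $S$ take finitely many values and the law $\mathbb Q_S$ depends only on $S$, then $\mathsf I(A;X|S)\le\E\,\mathsf{KL}(\mathbb P_{X|A,S}\,\|\,\mathbb Q_S)$.
\end{enumerate}
\end{lemma}

\subsection{Stability}
Consider the SMAS
\begin{equation}\label{sde}
dx_i=u_i\,dt+\sigma_i(t,x_i)\,dB(t),\qquad x_i\in\R^n,\quad i\in\mathfrak N .
\end{equation}
Here $B$ is a standard Brownian motion of any finite dimension, so both common and independent disturbances are included. The initial state is square integrable and independent of $B$. Controls are progressively measurable, with $\E\int_0^T\|u\|^2dt<\infty$ for all $T$. The following assumption is in force throughout.

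\begin{assumption}\label{A-noise}
Each $\sigma_i$ is measurable, is locally Lipschitz in $x$ uniformly on bounded time intervals, and satisfies $\|\sigma_i\|_F\le\bs$.
\end{assumption}

\begin{definition}
The error with respect to a trajectory $x_t^*$ is MS-GEUB if $\E\|x(t)-x_t^*\|^2$ is bounded by an exponentially decaying function plus a constant that does not depend on $x(0)$. The \emph{ultimate error} and the \emph{control power} are
\[
\cE=\limsup_{t\to\infty}\E\|x(t)-x_t^*\|^2,\qquad \cP=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\|u\|^2dt .
\]
\end{definition}

\begin{lemma}\label{l-noise}
For $k>0$ let $d\eta_i=-k\eta_i\,dt+\sigma_i(t,x_i)\,dB$ and $\eta_i(0)=0$. Then $\E\eta=0$ and $\|\eta\|_\E^2\le\bs^2/(2k)$. If $h\in L^2(0,\infty)$ and $K_t$ is a deterministic measurable family of linear maps with $\|K_t\|_{\rm op}\le\bar K$, then $\|h*(K\eta)\|_\E\le\bar K\bs\|h\|_{L^2}/k$.
\end{lemma}
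\begin{proof}
The first two claims follow from variation of constants and the It\^o isometry. By the stochastic Fubini theorem, $h*(K\eta)(t)=\int_0^tQ(t,t')\sigma\,dB(t')$, where
\[
Q(t,t')=\int_{t'}^th(t-t'')K_{t''}e^{-k(t''-t')}dt'',\qquad \|Q(t,t')\|_{\rm op}\le\bar K\,(|h|*e^{-k\,\cdot})(t-t').
\]
Apply the It\^o isometry and Young's convolution inequality.
\end{proof}

The next lemma is the classical completion of squares of linear-quadratic tracking; compare \cite{bank}.

\begin{lemma}\label{l-square}
Suppose that $\|\sigma_i\|_F\equiv\bs$ for all $i$. Let $k>0$ and $x^*=q-\dot q/k$, where $q$ is a deterministic $C^1$ path with bounded derivative. Put $w_i=u_i+k(x_i-q)$. Then
\[
\cP+k^2\cE\ge k\bs^2+\limsup_{T\to\infty}\frac1T\,\E\int_0^T\big(\|w\|^2+|\dot q|^2\big)dt .
\]
\end{lemma}
\begin{proof}
We may assume $\cE<\infty$. Since $k(x-x^*)=k(x-q)+\dot q$,
\[
\|u\|^2+k^2\|x-x^*\|^2=\|w\|^2+|\dot q|^2-2k\langle x-q,u-\dot q\rangle .
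\]
It\^o's formula gives $2\,\E\int_0^T\langle x-q,u-\dot q\rangle dt=\big[\E\|x-q\|^2\big]_0^T-\bs^2T$, and the bracket stays bounded as $T\to\infty$. Integrate, divide by $T$ and take upper limits.
\end{proof}

\begin{lemma}\cite[Ch.~7]{liptser}\label{l-density}
Let $dx_i=U_i\,dt+\varsigma\,dB_i$ and $x(0)=0$, where $\varsigma>0$ and the $B_i$ are independent $n$-dimensional Brownian motions. Let $U$ be a progressively measurable functional of the path $x$ and of a random seed independent of $B$, with $\int_0^T\|U\|^2dt<\infty$ almost surely. On $[0,T]$, the joint law of the seed and $x$ has density $\prod_iZ_i(U_i)$ with respect to the joint law $\mathbb W$ of the seed and $\varsigma B$. Here
\[
Z_i(U_i)=\exp\Big(\frac1{\varsigma^2}\int_0^TU_i^Tdx_i-\frac1{2\varsigma^2}\int_0^T|U_i|^2dt\Big)
\]
if $\int_0^T|U_i|^2dt<\infty$, and $Z_i(U_i)=0$ otherwise.
\end{lemma}
\begin{proof}
Switch off the drift when $\int_0^t\|U\|^2$ reaches $j$. Novikov's condition then holds, and Girsanov's theorem gives the formula on the set $\{\int_0^T\|U\|^2dt<j\}$. Let $j\to\infty$.
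\end{proof}

\section{Centralized optimization problem}
We begin with a controller that knows the whole objective. The agents then decouple, and it suffices to take $N=1$.

\begin{problem}(Centralized TV-OPs with a Power Budget)
Let $x_t^*=\arg\min_xF(t,x)$. Minimize $\cE$ subject to \eqref{sde} and $\cP\le P$.
\end{problem}

\begin{assumption}\label{A-cen}
The trajectory $x^*$ is $V$-Lipschitz, $\bs>0$ and $P>V^2$.
\end{assumption}

With $\dot x^*$ the left derivative, which exists almost everywhere, consider the protocol
\begin{equation}\label{uc}
u^c=\dot x_t^*-k(x-x_t^*),\qquad k=2(P-V^2)/\bs^2 .
\end{equation}

\begin{theorem}\label{th-cen}
Under Assumption \ref{A-cen}, protocol \eqref{uc} satisfies $\cP\le P$ and
\[
\cE\le\cE^c(P):=\frac{\bs^4}{4(P-V^2)} .
\]
If $\|\sigma\|_F\equiv\bs$ and $x_t^*=(Vt,0,\dots,0)$, then every control with $\cP\le P$ has $\cE\ge\cE^c(P)$.
\end{theorem}
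\begin{proof}
Under \eqref{uc}, $x-x^*=e^{-kt}(x(0)-x_0^*)+\eta$. Lemma \ref{l-noise} gives $\cE\le\bs^2/(2k)=\cE^c(P)$ and $\cP\le V^2+k\bs^2/2=P$. For the converse, apply Lemma \ref{l-square} with the same $k$ and $q=x^*+\dot x^*/k$. It yields $P+k^2\cE\ge k\bs^2+V^2$, that is, $\cE\ge(P-V^2)/k^2=\cE^c(P)$.
\end{proof}

\begin{remark}
Theorem \ref{th-cen} is a standard computation, included as a benchmark. Note that $\cE^c(P)=\bs^4/(4P)+O(P^{-2})$.
\end{remark}

\section{Distributed optimization problem}
From now on $N\ge2$ and agent $i$ knows only its own cost $f_i(t,x)$. Put $F=\frac1N\sum_if_i$.

\begin{problem}(Distributed TV-OPs with a Power Budget)\label{P2}
Let $x_t^*=\arg\min_xF(t,x)$. Minimize $\cE$ over admissible protocols, subject to \eqref{sde} and $\cP\le P$.
\end{problem}

\begin{definition}\label{d-adm}
Fix a rate $\mathsf b\ge0$. In an \emph{admissible protocol} the agents may broadcast symbols from finite alphabets, according to a fixed, locally finite schedule with at most $e^{\mathsf bT}$ possible transcripts on $[0,T]$ for $T\ge1$. The control and the symbols of agent $i$ at time $t$ are determined by
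\begin{enumerate}
\item its own cost on $[0,t]$;
\item the paths of all agents on $[0,t]$;
\item the earlier symbols and a common random seed independent of $(B,x(0))$.
\end{enumerate}
The dependence on 2) and 3) is progressively measurable. The closed loop must have a solution with $\E\int_0^T\|u\|^2dt<\infty$, unique in law on each $[0,T]$.
\end{definition}

\begin{remark}
The definition is generous so that the lower bound applies widely. Our protocol uses no symbols, no seed, and only the differences $x_i-x_j$ to neighbors. Since $\|x^\perp\|\le\|x-x^*\|$, every tracking bound below also bounds the mean-square consensus error.
\end{remark}

\begin{assumption}\label{A-graph}
The agents use deterministic, piecewise continuous, balanced weights $\tilde a_{ij}(t)\ge0$. For some $\lambda,\Lambda>0$, their Laplacian satisfies $\langle X,\cL_tX\rangle\ge\lambda\|X^\perp\|^2$ and $\|\cL_t\|_{\rm op}\le\Lambda$ for all $t$ and $X$.
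\end{assumption}

\begin{assumption}\label{A-cost}
There are $L\ge\mu>0$, $V\ge0$ and an integer $s\ge1$ such that:
\begin{enumerate}
\item each $\nabla f_i$ is continuous, and is $L$-Lipschitz in $x$;
\item $\nabla F(t,x_t^*)=0$ and $\nabla F(t,x)^T(x-x_t^*)\ge\mu|x-x_t^*|^2$ for all $t,x$;
\item agent $i$ knows a deterministic $C^1$ path $\theta_i$, possibly zero, for which
\[
y_i(t):=\big(x_t^*-\theta_i(t),\ -L^{-1}\nabla f_i(t,x_t^*)\big)\quad\text{belongs to }\cH^s(V).
\]
\end{enumerate}
\end{assumption}

\begin{remark}
The Laplacian of a fixed strongly connected digraph has a positive left null vector $\xi$. The weights $\tilde a_{ij}=\xi_ia_{ij}$ are balanced, and the symmetric part of their Laplacian is the Laplacian of a connected undirected graph. Hence Assumption \ref{A-graph} holds. The same weights are used in \cite{li25}, where they are also required to be symmetric.

Condition 2) is the restricted secant inequality \cite{zhang}. It follows from strong convexity of $F$, but it does not require $F$ or any $f_i$ to be convex. If the $\nabla f_i$ are $L_0$-Lipschitz in $t$, then $\mu|x_t^*-x_{t'}^*|\le L_0|t-t'|$, and 3) holds with $s=1$, $\theta_i=0$ and $V=3L_0/\mu$. A nonzero $\theta_i$ accommodates optimal trajectories of unbounded speed.
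\end{remark}

\begin{notation}
Put
\[
\kappa=\frac L\mu,\quad \beta=\frac{16\kappa}\lambda,\quad \ell=4+\beta\Lambda+2\sqrt\kappa,\quad \gamma=\frac1{4\kappa\ell^2},\quad \rho=\Big(1-\frac1{16\kappa^2\ell^2}\Big)^{1/2},
\]
and take $\tau_l,c_l$ from Lemma \ref{l-filter}. The letter $C$ denotes constants that depend only on $s$, $\kappa$ and $\Lambda/\lambda$. On $\mathcal S=\{(a,b)\in\R^{nN}\times\R^{nN}:b=b^\perp\}$ define the inner-product norm
\[
\|(a,b)\|_*^2=\|a\|^2+\kappa^{-1}\|b+a^\perp\|^2 .
\]
It is equivalent to $\|\cdot\|$, with constants depending only on $\kappa$. Define $\Phi_t:\mathcal S\to\mathcal S$ by
\[
\Phi_t(a,b)=\big(-\Delta_t(a)-b-\beta\cL_ta,\ \beta\cL_ta\big),\qquad
\Delta_t(a)_i=\frac{\nabla f_i(t,x_t^*+a_i)-\nabla f_i(t,x_t^*)}L .
\]
\end{notation}

The field $\Phi_t$ is that of Kia, Cort\'es and Mart\'inez \cite{kia}, and the norm is modeled on their Lyapunov function.

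\begin{lemma}\label{l-contr}
Under Assumptions \ref{A-graph} and \ref{A-cost}, $\|e+\gamma\Phi_t(e)\|_*\le\rho\|e\|_*$ for all $e\in\mathcal S$ and $t\ge0$.
\end{lemma}
\begin{proof}
Omit $t$. Let $e=(a,b)$, $\bar a=a-a^\perp$ and $\tilde b=b+a^\perp$, and put $X=\|\bar a\|$, $Y=\|a^\perp\|$, $Z=\|\tilde b\|$. The components of $\Phi(e)$ satisfy
\begin{equation}\label{phi}
\Phi^1=-\Delta(a)-\tilde b+a^\perp-\beta\cL a,\qquad \Phi^2+(\Phi^1)^\perp=-\Delta(a)^\perp-\tilde b+a^\perp .
\end{equation}
The map $\Delta$ is $1$-Lipschitz and $\Delta(0)=0$. By Assumption \ref{A-cost},
\[
\langle a,\Delta(a)\rangle=\langle\bar a,\Delta(\bar a)\rangle+\langle\bar a,\Delta(a)-\Delta(\bar a)\rangle+\langle a^\perp,\Delta(a)\rangle\ge\kappa^{-1}X^2-2XY-Y^2 .
\]
Since $\beta\lambda=16\kappa$ and $\kappa\ge1$, it follows that
\[
\langle e,\Phi(e)\rangle_*\le\kappa^{-1}(XZ-X^2-Z^2)+2XY+3YZ+(2-16\kappa)Y^2 .
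\]
Use $XZ\le\frac12(X^2+Z^2)$, $2XY\le\frac{X^2}{4\kappa}+4\kappa Y^2$ and $3YZ\le\frac{Z^2}{4\kappa}+9\kappa Y^2$ to get
\[
\langle e,\Phi(e)\rangle_*\le-\frac{X^2+Z^2}{4\kappa}-Y^2\le-\frac{\|e\|_*^2}{4\kappa}.
\]
Also, \eqref{phi} gives $\|\Phi(e)\|_*\le(4+\beta\Lambda)\|a\|+2Z\le\ell\|e\|_*$. Hence
\[
\|e+\gamma\Phi(e)\|_*^2\le\Big(1-\frac\gamma{2\kappa}+\gamma^2\ell^2\Big)\|e\|_*^2=\rho^2\|e\|_*^2 .\qedhere
\]
\end{proof}

Agent $i$ stores $\zeta_{i1},\dots,\zeta_{is}\in\R^{2n}$, all initially zero, and runs the estimator
\begin{equation}\label{est}
\begin{aligned}
&z_i=(z_i^1,z_i^2)=\sum_{l=1}^sc_l\zeta_{il},\qquad r_i=\theta_i+z_i^1,\qquad \varepsilon_i=\beta\sum_j\tilde a_{ij}(x_i-x_j),\\
&\tau_l\dot\zeta_{il}=\omega\Big[z_i-\zeta_{il}+\gamma\big(-L^{-1}\nabla f_i(t,r_i)-z_i^2-\varepsilon_i,\ \varepsilon_i\big)\Big].
\end{aligned}
\end{equation}
Its control is
\begin{equation}\label{ud}
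u_i=\dot\theta_i-k(x_i-r_i).
\end{equation}

\begin{remark}
The point $r_i$ is the agent's estimate of $x_t^*$, and the gradient is evaluated there. Combining a reference generator with a tracking loop is a known design \cite{tang}. For $s>1$ the filter acts as an internal model of polynomials; see \cite{bastianello} for a small-gain analysis of internal models. The difficulty here is that the $r_j$ are never transmitted. The estimator sees only the noisy states, so its bandwidth $\omega$ must be balanced against the gain $k$.
\end{remark}

Let $\eta$ be as in Lemma \ref{l-noise}. Put $v=x-r-\eta$ and
\[
\delta=\frac V{\omega^s}+\frac{\bs\sqrt\omega+V}k,\qquad M=\|x(0)-\theta(0)\|_\E+\sum_{j=0}^{s-1}\omega^{-j}\|y^{(j)}(0)\| .
\]

\begin{theorem}\label{th-est}
Let Assumptions \ref{A-graph} and \ref{A-cost} hold. There are $\nu_0,\nu_1\in(0,\frac14]$, depending only on $s,\kappa,\Lambda/\lambda$, with the following property. If $0<\omega\le\nu_1k$, then \eqref{sde}, \eqref{est}, \eqref{ud} has a unique global strong solution. With $\Psi(t)=\delta+Me^{-\nu_0\omega t}$, it satisfies
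\[
\|r-x^*\|_\E+\|v\|_\E\le C\Psi,\qquad |\E\langle\eta,\dot z^1\rangle|\le Ck\Psi^2\qquad(t\ge0).
\]
\end{theorem}
\begin{proof}
The drift is globally Lipschitz in $(x,\zeta)$ and locally bounded in $t$. With Assumption \ref{A-noise}, this gives a unique solution with locally bounded second moments.

Because the weights are balanced, $\sum_i\varepsilon_i=0$. The second components of the sums $\sum_i\zeta_{il}$ therefore solve a homogeneous linear system with zero initial value, and they vanish. Since $\nabla F(t,x_t^*)=0$, the error $e=z-y=(a,b)$ lies in $\mathcal S$. Note that $a=r-x^*$ and $x=x^*+a+v+\eta$.

Put $K_tX=\gamma\beta(-\cL_tX,\cL_tX)$ and $G=e+\gamma\Phi_t(e)+K_tv$. The bracket in \eqref{est} equals $y+G+K\eta-\zeta_l$. Hence $z=g*(y+G+K\eta)$, and
\begin{align}
e&=(g*y-y)+g*(K\eta)+g*G,\label{e}\\
\dot v&=-kv-\dot z^1,\qquad v(0)=x(0)-\theta(0).\label{v}
\end{align}

Choose $\nu_0\le\frac14$ so that $\rho_1:=\rho\bar c/(1-\nu_0)<1$. From $\Psi(t-t')\le e^{\nu_0\omega t'}\Psi(t)$ and $\omega\le k$ we get
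\begin{equation}\label{weight}
h_l*\Psi\le\frac\Psi{1-\nu_0},\qquad e^{-k\,\cdot}*\Psi^j\le\frac2k\Psi^j\quad(j=1,2).
\end{equation}
The argument below remains valid if $\delta$ is increased, so we may assume $\delta>0$. Fix $T$ and define the finite numbers
\[
A_e=\sup_{t\le T}\frac{(\E\|e\|_*^2)^{1/2}}\Psi,\qquad A_v=\sup_{t\le T}\frac{\|v\|_\E}\Psi .
\]

The first term in \eqref{e} is at most $C\Psi$ by Lemma \ref{l-filter}. Since $\|g\|_{L^2}\le C\sqrt\omega$, Lemma \ref{l-noise} bounds the second by $C\bs\sqrt\omega/k\le C\Psi$. By Lemma \ref{l-contr}, $(\E\|G\|_*^2)^{1/2}\le(\rho A_e+CA_v)\Psi$. Minkowski's inequality and \eqref{weight} now give $A_e\le C+\rho_1A_e+CA_v$, and so
\begin{equation}\label{Ae}
A_e\le C(1+A_v).
\end{equation}

Next, $\dot z=(g*y)'+J$, where $J=\sum_l(c_l\omega/\tau_l)\,[G+K\eta-h_l*(G+K\eta)]$. Lemmas \ref{l-filter} and \ref{l-noise} yield
\begin{equation}\label{J}
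\|(g*y)'\|\le Ck\Psi,\qquad \|J\|_\E\le C\omega\Big((A_e+A_v)\Psi+\frac{\bs}{\sqrt k}\Big).
\end{equation}
As $\omega\bs/\sqrt k\le\bs\sqrt\omega\le k\delta$, equations \eqref{v}, \eqref{weight} and \eqref{J} imply
\[
A_v\le C+C\nu_1(A_e+A_v).
\]
The constants so far do not depend on $\nu_1$ or $T$. For small $\nu_1$, this inequality and \eqref{Ae} give $A_e+A_v\le C$, which is the first claim.

Finally, $(g*y)'$ is deterministic and $\E\eta=0$. Therefore
\[
|\E\langle\eta,\dot z^1\rangle|\le\|\eta\|_\E\|J\|_\E\le C\Big(\frac{\omega\bs}{\sqrt k}\Psi+\frac{\omega\bs^2}k\Big)\le C(k\delta\Psi+k\delta^2)\le Ck\Psi^2 .\qedhere
\]
\end{proof}

The second estimate says that the estimator is almost uncorrelated with the fast noise $\eta$. This is what makes the remainder in the next theorem quadratic in $\delta$.

\begin{theorem}\label{th-track}
Under the conditions of Theorem \ref{th-est}, the tracking error is MS-GEUB. More precisely, for all $t\ge0$,
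\[
\max\Big\{\E\|x-x_t^*\|^2,\ \frac1{k^2}\E\|u-\dot\theta\|^2\Big\}\le\frac{\bs^2}{2k}+C_0\Big(\frac V{\omega^s}+\frac{\bs\sqrt\omega+V}k+Me^{-\nu_0\omega t}\Big)^2,
\]
where $C_0$ depends only on $s$, $\kappa$ and $\Lambda/\lambda$.
\end{theorem}
\begin{proof}
Let $W_1=\E\langle\eta,a\rangle$ and $W_2=\E\langle\eta,v\rangle$. Both vanish at $t=0$. The processes $a=z^1-y^1$ and $v$ are absolutely continuous, and $y$ is deterministic. It\^o's product rule and \eqref{v} give
\[
\dot W_1=-kW_1+\E\langle\eta,\dot z^1\rangle,\qquad \dot W_2=-2kW_2-\E\langle\eta,\dot z^1\rangle .
\]
By Theorem \ref{th-est} and \eqref{weight}, $|W_1|+|W_2|\le C\Psi^2$. Since $x-x^*=\eta+a+v$ and $u-\dot\theta=-k(\eta+v)$,
\[
\E\|x-x^*\|^2=\|\eta\|_\E^2+2W_1+2W_2+\|a+v\|_\E^2,\qquad
k^{-2}\E\|u-\dot\theta\|^2=\|\eta\|_\E^2+2W_2+\|v\|_\E^2 .
\]
Lemma \ref{l-noise} and Theorem \ref{th-est} complete the proof.
\end{proof}

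We now return to the costs of \cite[Assumption IV.3]{li25}. There $\nabla f_i$ is differentiable in $(t,x)$, and we take the derivatives to be continuous. The Hessians satisfy $\nabla^2f_i\succeq h_dI$ with $h_d>0$, the Hessian $H(t)$ of $F$ does not depend on $x$, and for all $i,j,t,x,x'$,
\[
|\nabla f_i(t,x)-\nabla f_j(t,x')|\le L_2|x-x'|+L_3,\qquad
|\partial_t\nabla f_i(t,x)-\partial_t\nabla f_j(t,x')|\le L_4|x-x'|+L_5 .
\]

\begin{corollary}\label{cor}
For such costs, agent $i$ can determine $\theta_i(t)=-H(t)^{-1}\nabla f_i(t,0)$ and $\dot\theta_i(t)$ from $f_i$ alone. Let Assumption \ref{A-graph} hold, and run \eqref{est}--\eqref{ud} on the costs $\frac12|x-\theta_i(t)|^2$ with $s=\mu=L=1$, $k\ge\nu_1^{-3}$ and $\omega=k^{2/3}$. Then the error with respect to the original optimal trajectory is MS-GEUB, and
\[
\cE\le\frac{\bs^2}{2k}+\frac{C(\bs^2+V^2)}{k^{4/3}},\qquad V=\sqrt2\Big(\frac{L_3L_4}{h_d^2}+\frac{L_5}{h_d}\Big).
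\]
\end{corollary}
\begin{proof}
We have $\nabla F(t,x)=H(t)x+\nabla F(t,0)$, $|\nabla f_i-\nabla F|\le L_3$ and $|\partial_t\nabla f_i-\partial_t\nabla F|\le L_5$. Thus
\[
H(t)x=\lim_{\varrho\to\infty}\varrho^{-1}\nabla f_i(t,\varrho x),\qquad \dot H(t)x=\lim_{\varrho\to\infty}\varrho^{-1}\partial_t\nabla f_i(t,\varrho x).
\]
So $f_i$ determines $H$ and $\dot H$, and $\|\dot H\|_{\rm op}\le L_4$. Since $x^*=\frac1N\sum_i\theta_i$, the new costs have the same optimal trajectory. The derivative of $x^*-\theta_i=H^{-1}(\nabla f_i-\nabla F)(t,0)$ has norm at most $V/\sqrt2$. Hence $y_i=(x^*-\theta_i,\theta_i-x^*)\in\cH^1(V)$, and Theorem \ref{th-track} applies.
\end{proof}

We turn to optimality. Fix $s,\mu,L$ and $V,\bs>0$. Let $\mathfrak C$ be the class of all instances (costs, diffusion terms and initial states) that satisfy Assumptions \ref{A-noise} and \ref{A-cost} with $\theta_i=0$. Put
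\[
k_P=\frac{2P}{\bs^2},\qquad \omega_P=\Big(\frac{VP}{\bs^3}\Big)^{\frac2{2s+1}},\qquad R_P=V^{\frac2{2s+1}}\Big(\frac{\bs^3}P\Big)^{\frac{4s}{2s+1}} .
\]
These quantities satisfy
\begin{equation}\label{balance}
V^2\omega_P^{-2s}=4\bs^2\omega_P/k_P^2=R_P .
\end{equation}

The idea of the lower bound is as follows. By Lemma \ref{l-square}, a nearly optimal network moves almost like a centralized one, so its paths reveal little beyond $x^*$. But an agent can learn the sum of two independent private signals only if the public record reveals the summands. This conflict is familiar from secure computation \cite{tyagi}, and it rests on the product structure of transcripts used in communication complexity \cite{baryossef}. We combine it with the bump construction of nonparametric statistics \cite{tsybakov}.

\begin{theorem}\label{th-low}
There is $\underline C>0$, depending only on $N$ and $s$, with the following property. Suppose that $\max\{1,100\mathsf b\}\le\omega_P\le k_P$, which holds for all large $P$. Then for every admissible protocol there is an instance in $\mathfrak C$ on which either $\cP>P$ or
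\[
\cE\ge\frac{\bs^4}{4P}+\underline C\,R_P .
\]
The instance has quadratic costs with Hessians $\mu I$.
\end{theorem}
\begin{proof}
Write $k,\omega,R$ for $k_P,\omega_P,R_P$.

\emph{Step 1: the instances.} Let $x(0)=0$ and $\sigma_i\,dB=\varsigma\,dB_i$, where $\varsigma^2=\bs^2/n$ and the $B_i$ are independent $n$-dimensional Brownian motions. Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, and put
\[
\bar\psi=\max_{0\le j\le s+1}\sup|\psi^{(j)}|\ge1,\qquad c_*=\frac1{2(N+4)\bar\psi},\qquad \chi=\frac{c_*V}{\sqrt n\,\omega^s}.
\]
For a sequence $\alpha=(\alpha_j)_{j\ge0}$ in $\{\pm1\}^n$ define
\[
q_\alpha(t)=\chi\sum_j\alpha_j\psi(\omega t-j),\qquad \vartheta_\alpha=q_\alpha-\dot q_\alpha/k .
\]
Given two such sequences $\alpha,\alpha'$, let
\[
f_1=\tfrac\mu2|x-N\vartheta_\alpha|^2,\qquad f_2=\tfrac\mu2|x-N\vartheta_{\alpha'}|^2,\qquad f_i=\tfrac\mu2|x|^2\quad(i\ge3).
\]
Then $x^*=q-\dot q/k$ with $q=q_\alpha+q_{\alpha'}$. Since $1\le\omega\le k$, we have $|\vartheta_\alpha^{(j)}|\le2\bar\psi c_*V$ for $1\le j\le s$. Hence $|y_i^{(j)}|\le2(N+4)\bar\psi c_*V=V$, and the instance belongs to $\mathfrak C$.

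Let $w_i=u_i+k(x_i-q)$ and $D_T=\E\int_0^T\sum_i|w_i|^2dt$. Take an integer $m\ge\omega$ and $T=2m/\omega$. By causality, $D_T$ depends only on the terms $\alpha_j,\alpha_j'$ with $j<2m$. Fix the terms with $j<m$ arbitrarily. Let those with $m\le j<2m$ form independent uniform arrays $A,A'\in\{\pm1\}^{mn}$, and let $\bar D$ be the resulting mean of $D_T$. We claim that
\begin{equation}\label{claim}
\bar D\ge\min\Big\{\frac{mnk^2\chi^2}{20\,\omega},\ \frac{m\bs^2}4\Big\}=\frac{c_*^2}{40}\,k^2RT .
\end{equation}
The equality follows from \eqref{balance} and $c_*\le1$. To prove the inequality, we assume that $\bar D\le mnk^2\chi^2/(20\omega)$ and show that $\bar D\ge m\bs^2/4$.

\emph{Step 2: conditional independence.} Let $X$ consist of the seed and all paths on $[0,T]$. Let $O$ consist of $X$ and the transcript. For a possible transcript $\mathsf m$, let $U_i^{\mathsf m}$ be the control law of agent $i$ with the symbols frozen at $\mathsf m$. Let $E_i^{\mathsf m}$ be the set of those $X$ for which agent $i$, given the earlier symbols of $\mathsf m$, produces exactly its own symbols in $\mathsf m$.

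For fixed costs the transcript is a causal function of $X$, so Lemma \ref{l-density} applies. The transcript equals $\mathsf m$ precisely on $\bigcap_iE_i^{\mathsf m}$. On this set the actual control laws agree with the $U_i^{\mathsf m}$, and so do their stochastic integrals. Thus, given $(A,A')$, the density of $O$ with respect to $\mathbb W$ times counting measure is
\[
\prod_i\mathbf 1_{E_i^{\mathsf m}}\,Z_i(U_i^{\mathsf m}).
\]
Only the first factor depends on $A$, and only the second on $A'$. By Bayes' formula, $A$ and $A'$ are conditionally independent given $O$.

\emph{Step 3: the record reveals $A$.} For $m\le j<2m$, the vector
\[
\hat A_j=\frac\omega{k\chi}\int_0^T\psi(\omega t-j)(u_2+kx_2)\,dt-A_j'
\]
is a function of $(O,A')$. Since $u_2+kx_2=w_2+kq$, we have $\hat A_j-A_j=\frac\omega{k\chi}\int_0^T\psi(\omega t-j)w_2\,dt$. The functions $\sqrt\omega\,\psi(\omega t-j)$ are orthonormal, so Bessel's inequality gives
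\[
\E\sum_j|\hat A_j-A_j|^2\le\frac{\omega\bar D}{k^2\chi^2}\le\frac{mn}{20}.
\]
A coordinate with the wrong sign contributes at least $1$ to the sum. The signs of $\hat A$ therefore have average error probability at most $\frac1{20}$. By Step 2 and Lemma \ref{l-info},
\[
\mathsf H(A|O)=\mathsf H(A|O,A')\le mn/5 .
\]
Let $S=A+A'$. Then $\mathsf H(A|S)=\frac12mn\ln2$. The transcript has entropy at most $\mathsf bT\le mn/50$. Consequently
\begin{equation}\label{Ilow}
\mathsf I(A;X|S)\ge\mathsf H(A|S)-\mathsf H(A|O)-\mathsf bT\ge mn\Big(\frac{\ln2}2-\frac15-\frac1{50}\Big)\ge\frac{mn}8 .
\end{equation}

\emph{Step 4: the cost of revealing $A$.} Let $\mathbb Q_S$ be the law of $X$ under the controls $-k(x_i-q)$. It depends on $(A,A')$ only through $S$, and its density in Lemma \ref{l-density} is positive. Dividing the two densities and substituting \eqref{sde} gives
\[
\ln\frac{d\mathbb P_{X|A,A'}}{d\mathbb Q_S}=\sum_i\Big(\frac1\varsigma\int_0^Tw_i^TdB_i+\frac1{2\varsigma^2}\int_0^T|w_i|^2dt\Big).
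\]
The stochastic integrals have mean zero, so Lemma \ref{l-info} gives $\mathsf I(A;X|S)\le\bar D/(2\varsigma^2)$. With \eqref{Ilow} we obtain $\bar D\ge mn\varsigma^2/4=m\bs^2/4$. This proves \eqref{claim}.

\emph{Step 5: a single bad instance.} Fix an integer $m_0\ge\omega$ and the first $m_0$ terms of $\alpha,\alpha'$. Apply \eqref{claim} successively with $m=m_0,2m_0,4m_0,\dots$, each time choosing values of $(A,A')$ for which $D_T\ge\bar D$. Later choices do not affect earlier values of $D_T$. The resulting sequences satisfy $\limsup_TD_T/T\ge c_*^2k^2R/40$. By Lemma \ref{l-square} and $k\bs^2=2P$,
\[
\cP+k^2\cE\ge2P+\frac{c_*^2}{40N}k^2R .
\]
If $\cP\le P$, then $\cE\ge P/k^2+\underline CR$ with $\underline C=c_*^2/(40N)$. Finally, $P/k^2=\bs^4/(4P)$.
\end{proof}

Let $\cE^d(P)$ be the minimax value of Problem \ref{P2}: the infimum of $\sup_{\mathfrak C}\cE$ over admissible protocols with $\sup_{\mathfrak C}\cP\le P$.

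\begin{theorem}\label{th-main}
Let Assumption \ref{A-graph} hold. For all sufficiently large $P$,
\[
\frac{\bs^4}{4P}+\underline C\,R_P\ \le\ \cE^d(P)\ \le\ \frac{\bs^4}{4P}+\overline C\,R_P,\qquad R_P=V^{\frac2{2s+1}}\Big(\frac{\bs^3}P\Big)^{\frac{4s}{2s+1}} .
\]
Here $\underline C>0$ depends only on $N,s$, and $\overline C$ depends only on $s,\kappa,\Lambda/\lambda$. The upper bound is attained by \eqref{est}--\eqref{ud}.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{th-low}. For the upper bound put $C_1=9C_0$, and use \eqref{est}--\eqref{ud}, which is admissible, with
\[
\omega=\omega_P,\qquad k=k_P-2C_1k_P^2R_P/\bs^2 .
\]
As $P\to\infty$ we have $k_PR_P\to0$, $\omega_P/k_P\to0$ and $k_P^2R_P\to\infty$. So for large $P$ we have $k\ge k_P/2$, $\omega\le\nu_1k$ and $V^2/k^2\le R_P$. Together with \eqref{balance}, this gives $\delta^2\le9R_P$. By Theorem \ref{th-track}, on every instance in $\mathfrak C$,
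\[
\cP\le\frac{k\bs^2}2+C_1k_P^2R_P=P,\qquad
\cE\le\frac{\bs^2}{2k}+C_1R_P=\frac{\bs^2}{2k_P}+\Big(\frac{k_P}k+1\Big)C_1R_P\le\frac{\bs^4}{4P}+3C_1R_P .\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{th-main} replaces the boundedness statement of \cite[Theorem IV.3]{li25} by the minimax value up to the constant of its second term. The costs $f_i=\frac\mu2|x-(Vt,0,\dots,0)|^2$ belong to $\mathfrak C$, so the centralized minimax value over $\mathfrak C$ is $\cE^c(P)$. Hence
\[
\cE^d(P)/\cE^c(P)\to1,\qquad \cE^d(P)-\cE^c(P)=\Theta(R_P).
\]
For $s=1$ the gap has order $V^{2/3}\bs^4P^{-4/3}$. The upper bound holds for any correlation between the disturbances, including the single common Brownian motion of \cite{li25}. The lower bound uses independent disturbances, and we make no claim about the second term when the noise is known to be common.
\end{remark}

\section{Examples}
Both examples are worked out analytically.

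\begin{example}\label{ex1}
Let $N=2$, $n=1$, $\tilde a_{12}=\tilde a_{21}=1$, $f_1=\frac12(x-1)^2$ and $f_2=\frac12(x+1)^2$, so that $x^*=0$. Let the disturbances be independent with level $\bs>0$. The protocol of \cite{li25} becomes
\[
u_1=-\varphi(x_1-x_2)-\gamma_4(x_1-1),\qquad u_2=\varphi(x_1-x_2)-\gamma_4(x_2+1),
\]
where $\varphi(x)=\operatorname{sign}(x)(\alpha_2|x|^p+\beta_2|x|^q+\gamma_3|x|)$ and $0<p<1<q$. The reduced system of \cite{li26} has the same drift here. We show that, for all positive gains,
\begin{equation}\label{old}
\cE\ge\min\Big\{\Big(\frac{p\bs^4}{128\,\cP}\Big)^{2/3},\ \frac{\bs^2}{16\sqrt{\cP}}\Big\}.
\end{equation}

The mean $(x_1+x_2)/2$ is an Ornstein--Uhlenbeck process with limiting variance $\bs^2/(4\gamma_4)$. Hence $\gamma_4\ge\bs^2/(4\cE)$. The half difference $D=(x_1-x_2)/2$ has noise level $\bs/\sqrt2$ and drift $\gamma_4-\Gamma(D)$, where $\Gamma(D)=\varphi(2D)+\gamma_4D$. Since $\Gamma$ is strongly increasing, $D$ converges in law to its stationary density
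\[
\pi(D)\propto\exp\Big(4\bs^{-2}\int_0^D(\gamma_4-\Gamma)\Big).
\]
Integration by parts and Fatou's lemma give
\[
\E_\pi\Gamma=\gamma_4,\qquad \cP\ge\operatorname{Var}_\pi\Gamma=\tfrac14\bs^2\,\E_\pi\Gamma',\qquad \cE\ge\E_\pi D^2 .
\]
If $\cP>\gamma_4^2/16$, the bound on $\gamma_4$ yields $\cE\ge\bs^2/(16\sqrt\cP)$. Otherwise Chebyshev's inequality shows that $\Gamma(D)\ge\gamma_4/2$ and $|D|\le2\sqrt\cE$ hold together with $\pi$-probability at least $\frac12$. On this event $\Gamma'(D)\ge p\Gamma(D)/D\ge p\gamma_4/(4\sqrt\cE)$. Therefore
\[
\cP\ge\frac{p\bs^2\gamma_4}{32\sqrt\cE}\ge\frac{p\bs^4}{128\,\cE^{3/2}},
\]
which proves \eqref{old}. For fixed $p$ and $\cP\le P$, that protocol thus has an error of order at least $P^{-2/3}$. On the same instance, ours has error at most $(1+o(1))\bs^4/(4P)$.

The example also shows that the constant in \cite[Theorem IV.3]{li25} needs a further term. Without noise we may take $\bs=L_5=0$, and the stated residual is zero. A solution starting at $x_1=x_2=0$ would then have to stay there, although $u_1=\gamma_4\ne0$ at that point. None of our proofs uses that theorem.
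\end{example}

\begin{example}
Let
\[
f_i(t,x)=\tfrac12x^TQ_i(t)x+p_i(t)^Tx+\cos(o_i^Tx-t),\qquad |o_i|=1 .
\]
Suppose that $Q_i=Q_i^T$ and $p_i$ are bounded together with each of their derivatives, and that $\frac1N\sum_iQ_i\succeq(1+\mu)I$. The $Q_i$ may be different and indefinite, and $F$ need not be quadratic, so in general these costs fall outside \cite{li25,li26}.

Here $F$ is $\mu$-strongly convex and $x^*$ is bounded. Repeated differentiation of $\nabla F(t,x_t^*)=0$ shows that every derivative of $y_i$ is bounded when $\theta_i=0$. Assumption \ref{A-cost} therefore holds for every $s$, with $V$ depending on $s$. For each $\epsilon>0$, Theorem \ref{th-main} provides a protocol with $\cP\le P$ and $\cE\le\bs^4/(4P)+O(P^{-2+\epsilon})$.
\end{example}

\section{Conclusion}
We have determined the best mean-square accuracy of time-varying distributed optimization for SMASs at high control power. Relative state measurements suffice to attain the centralized constant $\bs^4/4$. The remaining loss has order $P^{-4s/(2s+1)}$, and neither nonlinear signaling nor a digital channel of fixed rate improves this order.

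The constant of the second term and its dependence on the graph remain open. So do protocols that need no knowledge of the balancing weights or of the problem constants, and the extension to agents with higher-order dynamics.

\end{document}
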